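# Penalized quasi-likelihood estimation in partial linear models without positive information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the mean of $Y$ given bounded covariates $(X,Z)$ be $F(\theta_0X+m_0(Z))$, with $m_0$ in the Sobolev space of order $k$ on $[0,1]^d$. We obtain a linear expansion of the penalized quasi-likelihood estimator of $\theta_0$ for every covariate distribution under which $\theta_0$ is identifiable, including those with zero semiparametric information. We assume $k>d$, smooth link and variance functions, a concave criterion, bounded conditional fourth moments and a nonrandom smoothing parameter of order $n^{-1/2}$. For $k=d=1$ the expansion holds after a jackknife correction. In exponential families its normalization is the minimax rate. The studentized estimator is asymptotically standard normal if the conditional variance is bounded below and the design satisfies a doubling condition. Conservative confidence intervals need neither of these two conditions.

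*Key words and phrases.* Asymptotic normality, identifiability, irregular parameter, leverage, smoothing spline.

## 1. Introduction.

Suppose that we observe i.i.d. pairs $(Y_i,T_i)$, $i=1,\dots,n$, distributed as $(Y,T)$. The response $Y$ is real, and $T=(X,Z)$ has a distribution $P$ on $[0,1]\times[0,1]^d$. The partial linear model states that
$$E(Y\mid T)=F(g_0(T)),\qquad g_0(x,z)=\theta_0x+m_0(z).\tag{1.1}$$
Here $F$ is known and $m_0$ lies in the Sobolev space $W_2^k$ on $[0,1]^d$, with $2k>d$. Let $\mathscr G$ consist of all $g(x,z)=\theta x+m(z)$ with $m\in W_2^k$, and put
$$J^2(g)=J^2(m)=\sum_{|\alpha|=k}\int (D^\alpha m)^2\,dz .$$

Given a positive variance function $V$, which need not be correctly specified, write
$$f=F',\qquad l=f/V(F),\qquad w=fl,\qquad q(y,\xi)=\int_0^\xi (y-F(s))\,l(s)\,ds .$$
Up to a term free of $\xi$, $q$ is the quasi-likelihood of Wedderburn (1974). We study
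$$\hat g_n\in\arg\max_{g\in\mathscr G}\Big[\frac1n\sum_{i=1}^n q(Y_i,g(T_i))-\frac12\lambda_n^2J^2(g)\Big],\tag{1.2}$$
and in particular the coefficient $\hat\theta_n$ of $x$ in $\hat g_n$.

Put $W=Y-F(g_0(T))$, $l_0=l(g_0)$, $w_0=w(g_0)$ and
$$h_1(z)=\frac{E(w_0X\mid Z=z)}{E(w_0\mid Z=z)},\qquad h_2(x,z)=x-h_1(z),\qquad I_0=\int w_0h_2^2\,dP .$$
For $d=1$, Theorem 4.1 of Mammen and van de Geer (1997) asserts that
$$\sqrt n(\hat\theta_n-\theta_0)=\frac1{I_0\sqrt n}\sum_{i=1}^nW_il_0(T_i)h_2(T_i)+o_{\mathbf P}(1).\tag{1.3}$$
Besides subexponential errors and a preliminary rate for $\hat g_n$, it requires three things of the design: $I_0>0$, a density of $Z$ bounded away from zero on its support, and $J(h_1)<\infty$.

The last requirement has received much attention. That undersmoothing can compensate for a rough $h_1$ is an old idea; see Rice (1986) and Remark 4.2 of Mammen and van de Geer (1997). Cheng and Shang (2015) treat the estimator (1.2) when $h_1$ has Sobolev smoothness above $1/2$ and the density of $Z$ is bounded above and below. For the identity link, other estimators need still less; see Donald and Newey (1994), Hirshberg and Wager (2021) and Gu (2026). All these results keep the condition $I_0>0$.

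That condition fails precisely when $X$ is a function of $Z$. The parameter nevertheless remains identifiable, unless this function can be taken in $W_2^k$. Our aim is to replace all three design conditions by identifiability. Define
$$I(\lambda)=\min_{h\in W_2^k}\Big\{\int w_0\,(x-h(z))^2\,dP+\lambda^2J^2(h)\Big\},\tag{1.4}$$
let $a_\lambda(x,z)=x-h(z)$ be the residual at the minimum, and put $r_n=\sqrt{nI(\lambda_n)}$. Under the assumptions of Section 2.1, with $k>d$ and $\lambda_n\asymp n^{-1/2}$, we prove that $r_n\to\infty$ and
$$r_n(\hat\theta_n-\theta_0)=\frac1{r_n}\sum_{i=1}^nW_il_0(T_i)a_{\lambda_n}(T_i)+o_{\mathbf P}(1)\tag{1.5}$$
for every $P$ under which $\theta_0$ is identifiable. For $k=d=1$, (1.5) can fail, but it holds for a jackknifed version of $\hat\theta_n$. The same tuning thus serves in all of the following situations.

**Example 1.** If $I_0>0$, then (1.5) reduces to (1.3). The function $h_1$ may be merely measurable, and the law of $Z$ may be singular.

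**Example 2.** Let $d=1$ and $X=1\{Z>z_0\}$, or $X=(Z-z_0)_+$. Then $\theta_0$ is the size of a jump or a kink, and $I_0=0$.

**Example 3.** Let $Z$ be a location, and let the exposure $X$ be a rough function of the location. Again $I_0=0$.

Partial splines were used for jumps by Shiau, Wahba and Johnson (1986). For the identity link, the optimality of regularization for linear functionals is classical [Li (1982), Donoho (1994)], and Armstrong and Kolesár (2018) derive honest intervals. Closest to our choice of $\lambda_n$ is the work of Tuo and Zou (2024) on kernel ridge regression with well-spread design points. They show that this order of smoothing suits linear functionals in general, and that the bias at a fixed function is of smaller order than the worst-case bias. Chen and Liao (2014) obtain normal limits for irregular functionals of sieve M-estimators, under high-level conditions on the bias and the remainder.

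What we add is control of the nonlinear remainder under an arbitrary design. Like Cox and O'Sullivan (1990), we linearize around the maximizer of the penalized population criterion. The remainder is governed by the sum of squared leverages, which plays the part of $p^2/n$ in Portnoy (1988). The key step, Lemma 3.2, bounds this sum for every $P$.

Our result has limitations. We take $\lambda_n$ nonrandom and ask more smoothness of $F$ and $l$ than Mammen and van de Geer do. Orders $k\le d$ are not covered when $d\ge2$. We prove that the variance in (1.5) stays away from zero only under the conditions of Corollary 4.2.

Section 2 lists assumptions and tools. The estimator is linearized in Section 3, and Section 4 contains the main theorem. Confidence intervals and optimality of $r_n$ are treated in Section 5, and the examples in Section 6.

## 2. Assumptions, notation and technical tools.

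### 2.1. Assumptions.

The following conditions are in force throughout.

**(B0)** $E(W^4\mid T)\le C_0$ almost surely, for some constant $C_0$.

**(B1)** $F$ and $l$ are twice continuously differentiable on $\mathbf R$, and $w>0$.

**(B2)** Either $q(Y,\cdot)$ is almost surely concave, or $\hat g_n$ exists and $\max_{i\le n}|\hat g_n(T_i)-g_0(T_i)|=o_{\mathbf P}(1)$.

**(B3)** There is no $h\in W_2^k$ with $X=h(Z)$ almost surely.

**(B4)** Either $k>d$ or $k=d=1$. The sequence $\lambda_n$ is nonrandom, $\lambda_n\to0$ and $\liminf n\lambda_n^2>0$.

Condition (B3) is necessary for identifiability: if $X=h(Z)$, then $(\theta_0+t,m_0-th)$ gives the same conditional mean for all $t$. Condition (B1) and the concavity in (B2) hold for least squares, for logistic, probit and Poisson regression, and for exponential responses with logarithmic link. The second alternative in (B2) follows from the hypotheses of Theorem 4.1 of Mammen and van de Geer (1997), as shown at the start of its proof.

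### 2.2. Notation.

Let $\mathscr S$ be the support of $P$. We write $\|u\|^2=\int u^2dP$ and $|u|_\infty=\sup_{\mathscr S}|u|$.

From now on we identify elements of $\mathscr G$ that agree on $\mathscr S$, and let $J(u)$ be the smallest penalty among the representatives of $u$. The minimum is attained, because the penalty has a finite-dimensional null space. This convention changes neither $\hat\theta_n$ nor $I(\lambda)$, and $J^2$ still comes from a symmetric bilinear form $J(u,v)$. By (B3), all representatives of $u$ have the same coefficient of $x$, denoted by $\theta(u)$.

Put $\|u\|_J^2=\|u\|^2+J^2(u)$. Each $u$ is the sum of a function with Sobolev norm at most $CJ(u)$ and an element of the span of $x$ and the polynomials in $z$ of degree less than $k$. On the restriction of this span to $\mathscr S$ all norms are equivalent. Hence $u$ has a representative $\theta x+m(z)$ with
$$|\theta|+\|m\|_{W_2^k}\le C\|u\|_J .\tag{2.1}$$
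So $(\mathscr G,\|\cdot\|_J)$ is a Hilbert space, $\theta(\cdot)$ is continuous on it, and it is compactly embedded in $C(\mathscr S)$.

A bounded sequence with $\|u_j\|\to0$ converges weakly to zero, and therefore $|u_j|_\infty+|\theta(u_j)|\to0$. It follows that for each $\varepsilon>0$ there is a $C_\varepsilon$ with
$$|u|_\infty+|\theta(u)|\le\varepsilon J(u)+C_\varepsilon\|u\|,\qquad u\in\mathscr G.\tag{2.2}$$
Taking $u=a_\lambda$ shows that $I(\lambda)/\lambda^2\to\infty$ as $\lambda\to0$. In particular, $r_n\to\infty$.

Constants $c,C>0$ may change from line to line. They do not depend on $n$, and depend on $g_0$ only through a bound for $\|g_0\|_J$. The norm $\|A\|$ of an operator is the operator norm, and $\|A\|_{HS}$ is the Hilbert–Schmidt norm.

### 2.3. Technical tools.

**Theorem 2.1** [Birman and Solomjak (1967)]. *Let $\nu=d/k<2$. The unit ball of $W_2^k$ can be covered by $\exp(C\varepsilon^{-\nu})$ balls of radius $\varepsilon$ in the supremum norm, for all $\varepsilon>0$.*

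By (2.1), the same holds for the unit ball of $\mathscr G$.

**Theorem 2.2** [Fuk and Nagaev (1971)]. *There are absolute constants such that, for independent centered $\xi_i$ and $x>0$,*
$$\mathbf P\Big(\Big|\sum\xi_i\Big|>x\Big)\le Cx^{-4}\sum E\xi_i^4+2\exp\Big(-cx^2\Big/\sum E\xi_i^2\Big).$$

The next bound is immediate from the orthogonal decomposition of a $U$-statistic [Hoeffding (1948)].

**Theorem 2.3.** *Let $\Phi$ be a Hilbert space valued, square integrable function of $p$ i.i.d. observations. Let $U$ be its sum over all $p$-tuples of distinct indices from $\{1,\dots,n\}$. Then*
$$E\|U-EU\|^2\le C_p\sum_{\emptyset\ne A\subset\{1,\dots,p\}}n^{2p-|A|}\,E\|E(\Phi\mid A)\|^2,$$
*where the conditioning is on the arguments with index in $A$.*

## 3. Rates of convergence and linearization.

We write $\lambda=\lambda_n$ and $\rho=n\lambda^2$, and take $n$ large. Let
$$K(g)=E[q(Y,g_0(T))-q(Y,g(T))]=\int\!\!\int_{g_0(t)}^{g(t)}[F(s)-F(g_0(t))]\,l(s)\,ds\,dP(t).$$
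By (B1), $K(g)$ lies between two multiples of $\|g-g_0\|^2$ on the set $\{|g-g_0|_\infty\le1\}$. Let $g_\lambda$ minimize $K(g)+\frac12\lambda^2J^2(g)$ on this set. A minimizer exists by weak compactness. Put $\theta_\lambda=\theta(g_\lambda)$. Primes on $q$ denote derivatives in $\xi$.

**Lemma 3.1.** *We have $|g_\lambda-g_0|_\infty\to0$ and*
$$\|g_\lambda-g_0\|^2+\lambda^2J^2(g_\lambda-g_0)=o(\lambda^2).\tag{3.1}$$
*Moreover, for small $\lambda$,*
$$E[q'(Y,g_\lambda(T))u(T)]=\lambda^2J(g_\lambda,u),\qquad u\in\mathscr G.\tag{3.2}$$

**Proof.** Let $v=g_\lambda-g_0$. Comparison with $g_0$ gives
$$c\|v\|^2+\tfrac12\lambda^2J^2(v)\le-\lambda^2J(g_0,v).$$
Hence $J(v)\le2J(g_0)$ and $\|v\|\le C\lambda$. So $v\to0$ weakly, which proves (3.1), and $|v|_\infty\to0$ by (2.2). The constraint is thus inactive, and (3.2) is the first-order condition. □

Let $\psi_1,\psi_2,\psi_3$ be the first three derivatives of $q(Y,\cdot)$ at $g_\lambda(T)$, with a second index $i$ for the $i$th observation. Then $|\psi_{ji}|\le CM_i$, where $M_i=1+|W_i|$. By Lemma 3.1, $w_\lambda(t)=-E(\psi_2\mid T=t)$ converges to $w_0$ uniformly on $\mathscr S$. We give $\mathscr G$ the inner product
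$$\langle u,v\rangle=n\int w_\lambda uv\,dP+\rho J(u,v),$$
with norm $\|\cdot\|_*$.

Define $G_t$ by $\langle G_t,u\rangle=u(t)$, and put $G_i=G_{T_i}$. The leverage of $t$ is $\kappa(t)=\|G_t\|_*^2$. Set
$$\bar\kappa=\sup_{\mathscr S}\kappa,\qquad\Lambda=n\int\kappa^2\,dP .$$
We shall constantly use the bounds
$$u(t)^2\le\kappa(t)\|u\|_*^2,\qquad n\|u\|^2\le C\|u\|_*^2,\qquad G_t(s)^2\le\kappa(t)\kappa(s),\qquad n\|G_t\|^2\le C\kappa(t).\tag{3.3}$$
Taking $u\equiv1$ in the first shows that $\kappa\ge c/n$.

Let $a_*$ minimize $\|u\|_*$ subject to $\theta(u)=1$, and put $e=a_*/\|a_*\|_*$. Then $e$ is orthogonal to the kernel of $\theta$, and
$$\theta(u)=\langle u,e\rangle/\|a_*\|_* .\tag{3.4}$$

**Lemma 3.2.** *We have $\bar\kappa=o(1/\rho)$. If $k>d$, then $\Lambda\to0$. If $k=d=1$, then $\Lambda=O(1/\rho)$.*

**Proof.** By (2.2), $\bar\kappa^{1/2}\le\varepsilon\rho^{-1/2}+C_\varepsilon' n^{-1/2}$ for each $\varepsilon>0$. Since $\lambda\to0$, the first claim follows.

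Let $k>d$, so that $\nu<1$. Fix a set $B$ with $P(B)>0$. Let $\Sigma_B$ be the operator on $(\mathscr G,\|\cdot\|_J)$ with quadratic form $\int_Bu^2dP$, and let $\mu_1\ge\mu_2\ge\cdots$ be its eigenvalues. The image of the unit ball in $L_2(B,P)$ contains a $j$-dimensional ball of radius $\mu_j^{1/2}$. To cover it by balls of half that radius takes at least $2^j$ of them. Theorem 2.1 therefore gives
$$\mu_j\le CP(B)j^{-2/\nu}.$$
Also $\|u\|_*^2\ge c\,(n\int_Bu^2dP+\rho\|u\|_J^2)$. Inversion reverses the order of positive operators, so
$$n\int_B\kappa\,dP\le C\operatorname{tr}\big[n\Sigma_B(n\Sigma_B+\rho)^{-1}\big]\le C\sum_{j\ge1}\min\Big(1,\frac{nP(B)}\rho j^{-2/\nu}\Big)\le C\Big(\frac{nP(B)}\rho\Big)^{\nu/2}.$$
Choose $B=\{\kappa>s\}$. The left-hand side is at least $s\,nP(B)$, whence
$$nP(\kappa>s)\le C\rho^{-\nu/(2-\nu)}s^{-2/(2-\nu)} .$$
As $2/(2-\nu)<2$ and $\bar\kappa\to0$, we get $\Lambda=\int_0^{\bar\kappa}2s\,nP(\kappa>s)\,ds\to0$.

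Now let $k=d=1$. We have $\kappa=\kappa_0+e^2$, where $\kappa_0(z)$ is the supremum of $m(z)^2$ over functions $m$ of $z$ alone with $\|m\|_*\le1$. By (3.3), $n\int e^4dP\le C\bar\kappa=o(1/\rho)$.

For an interval $B$ of length $|B|$, write $P(B)$ for the probability that $Z\in B$. The oscillation of $m$ on $B$ is at most $|B|^{1/2}J(m)$. Thus
$$\kappa_0(z)\le C\Big(\frac1{nP(B)}+\frac{|B|}\rho\Big),\qquad z\in B.$$
The maximal dyadic intervals with $nP(B)|B|<\rho$ form a partition of $[0,1]$ into proper subintervals. Applying the last display to the parent of such a $B$ gives $\kappa_0\le C|B|/\rho$ on $B$. Consequently,
$$n\int\kappa_0^2\,dP\le C\rho^{-2}\sum_BnP(B)|B|^2\le C/\rho .\qquad□$$

In all cases, then, $\bar\kappa\to0$ and $\Lambda=O(1)$. Define
$$\eta_i=\psi_{1i}G_i-E(\psi_{1i}G_i),\qquad D_i=\psi_{2i}G_i\otimes G_i-E(\psi_{2i}G_i\otimes G_i),$$
$$\delta=\sum_i\eta_i,\qquad\Delta=\sum_iD_i,\qquad\gamma=\Delta\delta+\frac12\sum_i\psi_{3i}\,\delta(T_i)^2G_i .$$
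From (B0) and (3.3),
$$nE\eta_1(t)^2\le C\kappa(t),\qquad nE\eta_1(t)^4\le C\bar\kappa\,\kappa(t)^2,\tag{3.5}$$
$$|\eta_i(T_i)-\psi_{1i}\kappa(T_i)|\le C(\kappa(T_i)/n)^{1/2},\qquad|\eta_i(T_i)|\le CM_i\kappa(T_i).\tag{3.6}$$

**Lemma 3.3.** *With probability tending to one, $\hat g_n$ exists and is unique on $\mathscr S$. It satisfies*
$$\|\hat g_n-g_\lambda-\delta-\gamma\|_*=o_{\mathbf P}(1),\qquad\|\gamma\|_*=O_{\mathbf P}(\Lambda^{1/2})+o_{\mathbf P}(1),$$
*and $\max_i|\hat g_n(T_i)-g_0(T_i)|=o_{\mathbf P}(1)$.*

**Proof.** *Step 1: two operator bounds.* For self-adjoint Hilbert–Schmidt operators, $\operatorname{tr}(ABAB)\le\operatorname{tr}(A^2B^2)$. Hence
$$E\operatorname{tr}\Delta^4\le nE\operatorname{tr}D_1^4+3\operatorname{tr}\big[(nED_1^2)^2\big].$$
The first term is at most $Cn\int\kappa^4dP\le C\bar\kappa^2\Lambda$. The operator $nED_1^2$ is dominated by $nE[\psi_2^2\kappa(T)G_T\otimes G_T]$, which has norm at most $C\bar\kappa$ and trace at most $C\Lambda$. Therefore
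$$\|\Delta\|=o_{\mathbf P}(1).\tag{3.7}$$

Next, $\Gamma=\sum M_i^2G_i\otimes G_i$ satisfies $\|E\Gamma\|\le C$ and $E\|\Gamma-E\Gamma\|_{HS}^2\le C\Lambda$. So $\|\Gamma\|=O_{\mathbf P}(1)$. Uniformly in $u\in\mathscr G$ and in real numbers $c_i$, this gives
$$\sum M_i^2u(T_i)^2\le O_{\mathbf P}(1)\|u\|_*^2,\qquad\Big\|\sum c_iM_iG_i\Big\|_*^2\le O_{\mathbf P}(1)\sum c_i^2 .\tag{3.8}$$

*Step 2: the linear term at the design points.* Put $\delta_{-i}=\delta-\eta_i$, which is independent of the $i$th observation. By (3.5), $E\delta_{-i}(t)^4\le C\kappa(t)^2$. By Theorem 2.2 and (3.5),
$$\mathbf P(|\delta_{-i}(t)|>\varepsilon)\le C_\varepsilon\bar\kappa\,\kappa(t)^2 .$$
By (3.6), $E\sum\eta_i(T_i)^4\le C\bar\kappa^2\Lambda$. Integrating over $t=T_i$ and summing over $i$, we obtain
$$\sum\delta(T_i)^4=O_{\mathbf P}(\Lambda),\qquad\max_i|\delta(T_i)|=o_{\mathbf P}(1).\tag{3.9}$$

*Step 3: the size of $\gamma$.* By (3.8) and (3.9), the second term of $\gamma$ has norm $O_{\mathbf P}(\Lambda^{1/2})$. For the first, write
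$$\Delta\delta=\sum_{i\ne j}D_i\eta_j+\sum_i\psi_{2i}\eta_i(T_i)G_i-E(\psi_2G_T\otimes G_T)\,\delta .\tag{3.10}$$
The double sum is a degenerate $U$-statistic. By Theorem 2.3 and (3.5), its mean squared norm is at most
$$Cn^2E[\psi_{21}^2\kappa(T_1)\eta_2(T_1)^2]\le C\Lambda .$$
The middle term has norm $O_{\mathbf P}(\Lambda^{1/2})$ by (3.6) and (3.8). The last has norm at most $\|\delta\|_*/n=o_{\mathbf P}(1)$, since $E\|\delta\|_*^2\le Cn\bar\kappa$.

*Step 4: the maximizer.* Let $L_n$ be $n$ times the criterion in (1.2). By (3.2), its gradient with respect to $\langle\cdot,\cdot\rangle$ is
$$\nabla L_n(g_\lambda+v)=\delta-v+\Delta v+\sum R_i(v)G_i,$$
where $R_i(v)=q'(Y_i,(g_\lambda+v)(T_i))-\psi_{1i}-\psi_{2i}v(T_i)$.

Take $v=\delta+u$, with $\|u\|_*$ bounded by a fixed constant. Then $|u|_\infty\to0$ uniformly, because $\bar\kappa\to0$. By (B1), (3.9) and Taylor's formula,
$$\big|R_i(\delta+u)-\tfrac12\psi_{3i}\delta(T_i)^2\big|\le o_{\mathbf P}(1)\,M_i\big[\delta(T_i)^2+|u(T_i)|\big],$$
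uniformly in $i$ and $u$. Now (3.7)–(3.9) yield
$$\|\nabla L_n(g_\lambda+\delta+u)-(\gamma-u)\|_*=o_{\mathbf P}(1)$$
uniformly on bounded sets of $u$.

Since $\|\gamma\|_*=O_{\mathbf P}(1)$, there are $\varepsilon_n\to0$ such that, with probability tending to one, the outward derivative of $L_n$ is negative on the whole sphere of radius $\varepsilon_n$ around $g_\lambda+\delta+\gamma$. The function $L_n$ is weakly upper semicontinuous, so it attains its maximum over the corresponding ball. It does so at an interior, stationary point $\check g$. By (3.9) and $\bar\kappa\to0$, we have $\max_i|\check g-g_\lambda|(T_i)=o_{\mathbf P}(1)$.

On the convex set $\{g:\max_i|g-g_\lambda|(T_i)\le\varepsilon\}$, $\varepsilon\le1$, the second derivative of $L_n$ in direction $v$ is at most
$$-\|v\|_*^2+\langle\Delta v,v\rangle+C\varepsilon\sum M_iv(T_i)^2 .$$
By (3.7) and (3.8), $L_n$ is strictly concave on this set with probability tending to one, whenever $\varepsilon\to0$. If $L_n$ is concave, $\check g$ is therefore its unique global maximizer. Under the second alternative in (B2), any maximizer with the stated consistency lies with $\check g$ in such a set, so again $\hat g_n=\check g$. In this case uniqueness is meant among such maximizers. □

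For $k=d=1$ and bounded $\rho$, the term $\gamma$ need not be negligible. Its effect on $\hat\theta_n$ is, however, asymptotically nonrandom. Let $s^2(t)=\operatorname{var}\delta(t)$ and
$$\beta_n=nE\Big[e(T)\big\{\psi_1\psi_2\kappa(T)+\tfrac12\psi_3s^2(T)\big\}\Big].\tag{3.11}$$

**Lemma 3.4.** *We have $|\beta_n|\le C\Lambda^{1/2}$ and $\langle\gamma,e\rangle=\beta_n+o_{\mathbf P}(1)$.*

**Proof.** Recall that $e^2\le\bar\kappa$, $n\|e\|^2\le C$ and $s^2\le C\kappa$. The bound on $\beta_n$ follows by the Cauchy–Schwarz inequality.

Take the inner product of (3.10) with $e$. The double sum contributes a term with second moment at most $Cn\int e^2\kappa\,dP\le C\bar\kappa$. By (3.6), the middle term contributes $\sum\psi_{1i}\psi_{2i}\kappa(T_i)e(T_i)$, up to an error with mean absolute value $O(\bar\kappa^{1/2})$. This sum has variance $O(\bar\kappa^2)$, and its mean is the first part of $\beta_n$.

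It remains to treat $\sum\zeta_i\delta(T_i)^2$, where $\zeta_i=\psi_{3i}e(T_i)$. By (3.5) and (3.6), replacing $\delta(T_i)$ by $\delta_{-i}(T_i)$ causes an error with mean absolute value at most
$$Cn\int|e|\kappa^{3/2}dP\le C(\bar\kappa\Lambda)^{1/2}.$$
We are left with $U_2+U_3$, where
$$U_2=\sum_{i\ne j}\zeta_i\eta_j(T_i)^2,\qquad U_3=\sum_{i,j,m\ \mathrm{distinct}}\zeta_i\eta_j(T_i)\eta_m(T_i).$$
Here $EU_2=(n-1)E[\zeta_1s^2(T_1)]$ and $EU_3=0$.

The operator $A=nE(\zeta_1G_1\otimes G_1)$ satisfies
$$\|A\|_{HS}^2=n^2E[\zeta_1\zeta_2G_1(T_2)^2]\le n^2E[\zeta_1^2G_1(T_2)^2]\le C\bar\kappa .$$
Also $nE\|\eta_1\|_*^4\le C\Lambda$ and $\|nE(\eta_1\otimes\eta_1)\|\le C$. Theorem 2.3 and (3.5) now give
$$\operatorname{var}U_2\le C\big\{n^2E[\zeta_1^2\eta_2(T_1)^4]+nE[\zeta_1^2s^4(T_1)]+nE\langle\eta_1,A\eta_1\rangle^2\big\}\le C(\bar\kappa^3+\bar\kappa^2+\bar\kappa\Lambda),$$
$$\operatorname{var}U_3\le C\big\{n^3E[\zeta_1^2\eta_2(T_1)^2\eta_3(T_1)^2]+n^2E\langle\eta_1,A\eta_2\rangle^2\big\}\le C(\bar\kappa^2+\bar\kappa).$$
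Both bounds tend to zero. □

## 4. Asymptotic normality.

For $k=d=1$ we use the half-sample jackknife of Quenouille (1949). Let $\hat\theta^{(1)}$ and $\hat\theta^{(2)}$ be computed from the first $n_1=\lfloor n/2\rfloor$ and the last $n_2=n-n_1$ observations, with the same $\lambda_n$ as for the full sample. Assume (B2) for these fits too, and put
$$\tilde\theta_n=2\hat\theta_n-(n_1\hat\theta^{(1)}+n_2\hat\theta^{(2)})/n .$$
Finally, let
$$S_n=\frac1{r_n}\sum_{i=1}^nW_il_0(T_i)a_{\lambda_n}(T_i),\qquad v_n=\operatorname{var}S_n .$$

**Theorem 4.1.** *Assume* (B0)–(B4). *Then $r_n\to\infty$, $v_n$ is bounded, and the Lévy distance between the law of $S_n$ and $N(0,v_n)$ tends to zero.*

(i) *If $k>d$ and $\lambda_n\asymp n^{-1/2}$, then $r_n(\hat\theta_n-\theta_0)=S_n+o_{\mathbf P}(1)$.*

(ii) *If $k=d=1$ and $\lambda_n\asymp n^{-1/2}$, then $r_n(\tilde\theta_n-\theta_0)=S_n+o_{\mathbf P}(1)$.*

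(iii) *If $I_0>0$, $J(h_1)<\infty$, $n\lambda_n^2\to\infty$ and $\lambda_n=o(n^{-1/4})$, then the expansion in* (i) *holds, also for $k=d=1$.*

*Whenever $I_0>0$, each of these expansions is equivalent to* (1.3) *for the estimator concerned.*

Parts (i) and (ii) are the main result. Part (iii) recovers the setting of Mammen and van de Geer (1997), for nonrandom $\lambda_n$ and under (B1).

**Proof.** We begin with a comparison. Suppose that a quadratic form equals $(1+o(1))\|u\|_*^2$, uniformly in $u$. Then its minimum over $\{\theta(u)=1\}$ is $(1+o(1))\|a_*\|_*^2$, and its minimizer $a$ satisfies
$$\|a-a_*\|_*^2=\|a\|_*^2-\|a_*\|_*^2=o(\|a_*\|_*^2).\tag{4.1}$$
This applies to the form $n\int w_0u^2dP+\rho J^2(u)$. Hence $\|a_*\|_*/r_n\to1$ and $\|a_\lambda/r_n-e\|_*\to0$.

By (3.3), $v_n\le C$, and the fourth moments of the summands of $S_n$ add up to at most $C\bar\kappa$. Lyapunov's theorem, applied along subsequences on which $v_n$ converges, proves the claim on the Lévy distance. If the limit of $v_n$ is zero, Chebyshev's inequality suffices.

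We have $|\psi_{1i}-W_il_0(T_i)|\le o(1)M_i$. So $\langle\delta,e\rangle-S_n$ is a sum of centered i.i.d. variables whose variance tends to zero. From (3.4) and Lemmas 3.3 and 3.4,
$$r_n(\hat\theta_n-\theta_\lambda)=S_n+\beta_n+o_{\mathbf P}(1).\tag{4.2}$$
By (3.4) and (3.1),
$$r_n|\theta_\lambda-\theta_0|\le(1+o(1))\|g_\lambda-g_0\|_*=o(\rho^{1/2}).\tag{4.3}$$

In case (i), $\rho$ is bounded and $\beta_n\to0$ by Lemmas 3.2 and 3.4. The assertion follows from (4.2) and (4.3).

In case (ii), note that $g_\lambda$, $a_*$, $\|a_*\|_*^2/n$, $n\kappa$ and $ns^2$ depend on $\lambda$ but not otherwise on $n$. Thus $\beta_n/\|a_*\|_*=b(\lambda)/n$ for a function $b$ of $\lambda$ alone. Since $\beta_n$ is bounded, (4.2) becomes
$$\hat\theta_n=\theta_\lambda+\frac1{nI(\lambda)}\sum_{i=1}^nW_il_0(T_i)a_\lambda(T_i)+\frac{b(\lambda)}n+o_{\mathbf P}(1/r_n).$$
The same formula holds for each half sample, with $n_j$ in place of $n$. In $\tilde\theta_n$ the terms in $b(\lambda)$ cancel, while $\theta_\lambda$ and the linear term are reproduced. Now use (4.3).

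In case (iii), $\Lambda\to0$, so $\beta_n\to0$. Take $u=h_2\in\mathscr G$ in (3.2). As $\int w_0h_2\,m(z)\,dP=0$ for all bounded $m$, a Taylor expansion gives
$$I_0|\theta_\lambda-\theta_0|\le C\|g_\lambda-g_0\|^2+\lambda^2|J(g_\lambda,h_2)|=O(\lambda^2)=o(n^{-1/2}).$$
Together with (4.2) and $r_n^2\le Cn$, this proves (iii).

For the last assertion, observe that
$$I(\lambda)=I_0+\min_h\Big\{\int w_0(h-h_1)^2dP+\lambda^2J^2(h)\Big\}.$$
Smooth functions are dense in $L_2$ of the law of $Z$. So $I(\lambda)\to I_0$ and $\|a_\lambda-h_2\|\to0$. □

**Corollary 4.2.** *In any of the cases* (i)–(iii), *suppose that $E(W^2\mid T)\ge c>0$ and that, for some $H>1$,*
$$\liminf_{\lambda\to0}H^2I(\lambda/H)/I(\lambda)>1.\tag{4.4}$$
*Then $\liminf v_n>0$, and $r_nv_n^{-1/2}$ times the estimation error converges in law to $N(0,1)$. Condition* (4.4) *holds if $I(\lambda)\asymp\lambda^{2\alpha}$ for some $0\le\alpha<1$.*

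**Proof.** Use $a_\lambda$ as a competitor in the definition of $I(\lambda/H)$. This gives
$$H^2I(\lambda/H)\le H^2\int w_0a_\lambda^2\,dP+I(\lambda).$$
So (4.4) implies $\|a_\lambda\|^2\ge cI(\lambda)$, and hence $v_n\ge c$. For the last claim, take $H$ large. □

**Remark 4.1.** When $I_0=0$, the order $n^{-1/2}$ of $\lambda_n$ cannot in general be increased. Consider least squares, with $I(\lambda)\asymp\lambda^{2\alpha}$ for some $0<\alpha<1$, and let $\rho\to\infty$. The inequality $I(H\lambda)\le I(\lambda)+H^2\lambda^2J^2(a_\lambda)$, with $H$ large, gives $\lambda^2J^2(a_\lambda)\ge cI(\lambda)$. By (3.2),
$$r_n(\theta_\lambda-\theta_0)=-\rho J(g_0,a_\lambda)/r_n .$$
As a linear functional of $g_0$ on $(\mathscr G,\|\cdot\|_J)$, the right-hand side has norm at least $c\rho^{1/2}$. By the uniform boundedness principle and (4.2), $r_n(\hat\theta_n-\theta_0)$ fails to be tight for some fixed $g_0$. This applies in particular to $\lambda_n\asymp n^{-k/(2k+d)}$.

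## 5. Confidence intervals and optimality of the rate.

Neither $r_n$ nor the value of $I_0$ has to be known. Let $\hat I_n$ be the minimum over $h$ of
$$\frac1n\sum_{i=1}^nw(\hat g_n(T_i))(X_i-h(Z_i))^2+\lambda_n^2J^2(h),$$
and let $\hat a(x,z)=x-h(z)$ at the minimum. Put
$$\hat v_n=\frac1{n\hat I_n}\sum_{i=1}^n q'(Y_i,\hat g_n(T_i))^2\,\hat a(T_i)^2 .$$
Write $\bar\theta_n=\hat\theta_n$ in cases (i) and (iii) of Theorem 4.1, and $\bar\theta_n=\tilde\theta_n$ in case (ii).

**Theorem 5.1.** *In each case of Theorem 4.1, $\hat I_n/I(\lambda_n)\to1$ and $\hat v_n-v_n\to0$ in probability. Let $z_\tau$ be the $(1-\tau/2)$-quantile of $N(0,1)$. For every $\varepsilon>0$, the interval*
$$\bar\theta_n\pm z_\tau\sqrt{\max(\hat v_n,\varepsilon)/(n\hat I_n)}$$
*has length of order $1/r_n$ and asymptotic coverage at least $1-\tau$. Under the conditions of Corollary 4.2, the interval with $\varepsilon=0$ has asymptotic coverage exactly $1-\tau$.*

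**Proof.** The proof of (3.7) remains valid with $w_\lambda(T_i)$ in place of $\psi_{2i}$. Together with (3.8) and the last assertion of Lemma 3.3, it shows that
$$\sum w(\hat g_n(T_i))u(T_i)^2+\rho J^2(u)=(1+o_{\mathbf P}(1))\|u\|_*^2$$
uniformly in $u$. By (4.1), $n\hat I_n/r_n^2\to1$ in probability and $\|\hat a-a_\lambda\|_*=o_{\mathbf P}(r_n)$.

Moreover, $|q'(Y_i,\hat g_n(T_i))-W_il_0(T_i)|\le o_{\mathbf P}(1)M_i$, uniformly in $i$. So (3.8) gives
$$\hat v_n=r_n^{-2}\sum W_i^2l_0(T_i)^2a_\lambda(T_i)^2+o_{\mathbf P}(1).$$
The leading term has mean $v_n$ and variance $O(\bar\kappa)$. The coverage statements follow from Theorem 4.1, by passing to subsequences along which $v_n$ converges. □

These coverage statements concern a fixed $g_0$. The rate of convergence, on the other hand, holds uniformly on balls and cannot be improved there.

**Theorem 5.2.** *Assume* (B1), (B3) *and* (B4), *with $\lambda_n=n^{-1/2}$. Let the law of $Y$ given $T$ belong to a regular natural exponential family with mean $F(g(T))$ and variance function $V$, and suppose that $q(Y,\cdot)$ is concave. Fix $P$ and $g_0$, and let $\mathscr B=\{g:\|g-g_0\|_J\le1\}$. Then $r_n(\hat\theta_n-\theta(g))=O_{\mathbf P_g}(1)$ uniformly over $g\in\mathscr B$. For any estimators $\check\theta_n$,*
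$$\liminf_{n\to\infty}\ \sup_{g\in\mathscr B}\mathbf P_g\big(r_n|\check\theta_n-\theta(g)|\ge\tfrac14\big)>0 .$$

**Proof.** Condition (B0) holds uniformly on $\mathscr B$. Replacing $g_0$ by $g\in\mathscr B$ changes $r_n$ by a bounded factor. In Section 3, the only bound that is not uniform over $\mathscr B$ is (3.1), and this holds uniformly with $O(\lambda^2)$ in place of $o(\lambda^2)$. The first claim thus follows from (4.2) and the inequality in (4.3).

For the second, let $g_n=g_0+a_\lambda/(2r_n)$. Then $\|g_n-g_0\|_J^2\le\frac14+O(1/n)$, so $g_n\in\mathscr B$. Also $|g_n-g_0|_\infty\to0$ and $\theta(g_n)-\theta_0=1/(2r_n)$. The Kullback–Leibler divergence between the two laws of the sample is
$$nK(g_n)\le Cn\|a_\lambda\|^2/r_n^2\le C .$$
The error probabilities of any test between them therefore have a sum bounded away from zero. □

## 6. Examples.

In Examples 1–3 we assume (B0)–(B2) and (B4), take $\lambda_n\asymp n^{-1/2}$, and suppose that $E(W^2\mid T)$ is bounded away from zero.

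**Example 1.** Let $I_0>0$. Then (B3) holds, and so does (4.4), with $\alpha=0$. Hence $\bar\theta_n$ satisfies (1.3), with no further condition on $P$. If $V(F(g_0))$ is the true conditional variance, the limit law is $N(0,1/I_0)$. In exponential families this is the information bound.

**Example 2.** Let $d=1$ and $X=(Z-z_0)^p1\{Z>z_0\}$, with $0<z_0<1$ and $p\in\{0,\dots,k-1\}$. Suppose that, near $z_0$, $Z$ has a density of exact order $|z-z_0|^\sigma$ for some $\sigma\ge0$. Elsewhere its law is arbitrary. Put $b=\lambda^{2/(2k+\sigma)}$.

Let $\chi$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. The choice $h(z)=(z-z_0)^p\chi((z-z_0)/b)$ in (1.4) gives $I(\lambda)\le Cb^{2p+1+\sigma}$. Conversely, restrict both integrals in (1.4) to $[z_0-b,z_0+b]$ and rescale. This gives
$$I(\lambda)\ge cb^{2p+1+\sigma}\min_h\int_{-1}^1\big\{(s^p1\{s>0\}-h(s))^2|s|^\sigma+h^{(k)}(s)^2\big\}\,ds .$$
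The minimum is positive, because $s^p1\{s>0\}$ does not belong to $W_2^k[-1,1]$.

So (B3) holds, and Corollary 4.2 applies with $\alpha=(2p+1+\sigma)/(2k+\sigma)$. The studentized estimator is asymptotically standard normal, and
$$r_n\asymp n^{(2k-2p-1)/(4k+2\sigma)} .$$
For a jump in a logistic regression with a cubic spline and $\sigma=0$, this is $n^{3/8}$.

**Example 3.** Let $X=h_1(Z)$, where $Z$ has a density bounded away from zero and infinity on $[0,1]^d$. Condition (B3) says that $h_1\notin W_2^k$. This alone makes $\bar\theta_n$ consistent and the conservative intervals of Theorem 5.1 valid.

Here $I(\lambda)^{1/2}$ is equivalent to the $K$-functional $\inf_h\{\|h_1-h\|+\lambda J(h)\}$. If the latter has exact order $\lambda^{s/k}$ with $0<s<k$, then Corollary 4.2 gives a nondegenerate normal limit, with $r_n\asymp n^{(k-s)/(2k)}$. Thus a rougher $h_1$ gives a faster rate.

We end by showing that the correction in Theorem 4.1(ii) cannot be omitted.

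**Example 4.** Consider logistic regression with $k=d=1$, $\lambda_n=n^{-1/2}$, $m_0=0$ and $\theta_0\ne0$. Let $Z$ be uniform on $[0,1]$, and let $X$ be uniform on $\{0,1\}$ and independent of $Z$. Then $g_\lambda=g_0$, $E(\psi_1\psi_2\mid T)=0$ and $\psi_3=-f'(\theta_0X)$. The function $h_1$ is a constant in $(0,1)$, and $e=h_2/\sqrt{nI_0}$.

Put $\bar w=Ef(\theta_0X)$. The orthonormal cosine basis $\varphi_0,\varphi_1,\dots$ diagonalizes the penalty, so
$$s^2(x,z)=e(x,z)^2+\frac1n\sum_{j\ge0}\frac{\bar w\,\varphi_j(z)^2}{(\bar w+\lambda^2\pi^2j^2)^2}.$$
The integral over $z$ of the second term is $(1+o(1))/(4n\lambda\sqrt{\bar w})$. Since $f'(0)=0$, (3.11) gives
$$\beta_n\to\beta=-\frac{(1-h_1)f'(\theta_0)}{16\sqrt{\bar wI_0}}\ne0 .$$
By (4.2), $\sqrt{nI_0}(\hat\theta_n-\theta_0)$ converges in law to $N(\beta,1)$, whereas the jackknifed estimator has limit $N(0,1)$.
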